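# Ensemble Kalman filtering with the Navier–Stokes equations: Optimal Gaussian asymptotics in one pass through the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble transform Kalman filter is run once through $N$ noisy point measurements of a periodic Navier–Stokes flow, from a fixed Gaussian prior and without inflation or localisation. Its mean is shown to be a $\sqrt N$-consistent and asymptotically efficient estimator of the velocity field in supremum norm, and its finite ensemble to satisfy a functional Bernstein–von Mises theorem. Bands read off from the ensemble therefore have exact asymptotic coverage. In the setting of Konen and Nickl (2025), the ensemble lies within Wasserstein distance $o(N^{-1/2})$ of the Bayesian posterior. The limit theorem holds at every viscosity, in dimension two and for strong solutions in dimension three. For sufficiently analytic data the sensors may be confined to any set of positive measure, and polylogarithmically many members suffice. In contrast, for the unforced planar equation no consistent linear smoother attains the rate $N^{-1/2}$, which answers a question of Konen and Nickl.

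**Contents.** 1. Introduction. 2. Functional Bernstein–von Mises theorem for the ensemble. 3. A lower bound for linear smoothers. 4. Linear parabolic estimates.

## 1. Introduction

### 1.1. Ensemble data assimilation for a periodic Navier–Stokes model

Data assimilation combines a dynamical model with noisy measurements in order to estimate a physical state and to quantify the remaining uncertainty. Statistical theory for this task mostly concerns the posterior distribution. Geophysical practice relies largely on the ensemble Kalman filter of Evensen (1994), which moves a few copies of the system forward and corrects them by linear regression whenever a measurement arrives. This article asks whether anything is lost by doing so.

Let $\Omega=\mathbb T^d$ be the unit torus, $d\in\{2,3\}$. On mean-zero, divergence-free vector fields consider
$$
\frac{du}{dt}+\nu Au+B[u,u]=f,\qquad u(0)=\theta. \tag{1.1}
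$$
Here $\nu>0$ and $f$ are known, $A$ is the Stokes operator, and $B[u,v]$ is the Leray projection of $(u\cdot\nabla)v$. Denote the solution by $u_\theta$. We observe
$$
Y_i=u_{\theta_0}(t_i,\omega_i)+\varepsilon_i,\qquad i=1,\dots,N. \tag{1.2}
$$
The design points are i.i.d. with law $\bar p=T^{-1}dt\otimes p(x)dx$ on $[0,T]\times\Omega$, where $p$ is a probability density. The errors are i.i.d. $N(0,I_d)$ and independent of the design. Fix $0<t_{\min}<t_{\max}$ with $t_{\max}\ge T$. We relabel the data so that $t_1<\dots<t_N$, and put $t_0=0$, $t_{N+1}=t_{\max}$.

Let $(\varphi_k)$ be a real orthonormal eigenbasis of $A$, with eigenvalues $\lambda_k\asymp k^{2/d}$. The ensemble has $J=J_N$ members. They start from independent prior draws
$$
v_0^j(0)=\sum_{k\ge1}\tau_kg_k^j\varphi_k,\qquad g^j_k\overset{iid}\sim N(0,1),\qquad j=1,\dots,J, \tag{1.3}
$$
which are independent of the data. The weights $\tau_k>0$ do not depend on $N$. The reproducing kernel Hilbert space of the prior is $\mathcal H=\{\theta:\sum_k\tau_k^{-2}\langle\theta,\varphi_k\rangle^2<\infty\}$.

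After $n$ measurements the ensemble consists of paths $v^1_n,\dots,v^J_n$ on $[0,t_n]$. It is equivalently described by its mean and its anomaly matrix,
$$
m_n=\frac1J\sum_jv_n^j,\qquad X_n=\frac1{\sqrt{J-1}}\big[v_n^1-m_n,\dots,v_n^J-m_n\big].
$$
The algorithm alternates two steps.

*Forecast.* Extend each $v_n^j$ to $[0,t_{n+1}]$ by solving (1.1) from $v_n^j(t_n)$.

*Analysis.* For $n\ge1$ let $W_n=X_{n-1}(t_n,\omega_n)\in\mathbb R^{d\times J}$ and $F_n=(I+W_n^*W_n)^{-1/2}$. On $[0,t_n]$ set
$$
m_n=m_{n-1}+X_{n-1}F_n^2W_n^*\big(Y_n-m_{n-1}(t_n,\omega_n)\big),\qquad X_n=X_{n-1}F_n. \tag{1.4}
$$
The matrix $F_n$ fixes $(1,\dots,1)$, so the columns of $X_n$ again sum to zero.

At times $t\ge t_n$ this is the ensemble transform Kalman filter with symmetric square root (Bishop et al. 2001; Hunt et al. 2007). Updating the past as well gives the associated smoother (Evensen and van Leeuwen 2000) and does not affect the filter. The total cost is $J$ forward solves and $N$ updates of rank at most $d$. If a forecast blows up, which is only conceivable when $d=3$, the output is set to zero.

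### 1.2. Main contributions

Building on Nickl and Titi (2024) and Nickl (2024), Konen and Nickl (2025) studied the posterior for $d=2$ and $p\equiv1$. They took smooth $\theta_0,f$ and a rescaled $N(0,A^{-\alpha})$ prior with $\alpha>12$. They proved that the posterior is asymptotically Gaussian at scale $N^{-1/2}$, with optimal covariance, in
$$
\mathscr C=C\big([t_{\min},t_{\max}]\times\Omega,\mathbb R^d\big).
$$

There is a well-known reason to doubt that ensemble Kalman methods share this property: in nonlinear models their large-ensemble limit is not the posterior (Le Gland et al. 2011; Ernst et al. 2015). Closeness to the Bayesian filter is known for nearly Gaussian or nearly linear models (Carrillo et al. 2024; Calvello et al. 2024). The recent long-time results of Hoffmann et al. (2026) and Cheng et al. (2026) concern linear dynamics. For Navier–Stokes, Kelly et al. (2014), Biswas and Branicki (2024) and Sanz-Alonso and Waniorek (2024) bound the long-time error of inflated filters by a multiple of the noise level. Such bounds give neither efficiency nor calibration of the spread. In finite dimensions and for small noise, Picard (1991) studied efficiency of the extended Kalman filter, and de Wiljes et al. (2018) proved accuracy of an ensemble Kalman–Bucy filter. We are not aware of an earlier efficiency or coverage theorem for an ensemble filter in a nonlinear PDE model.

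**Condition 1.1.** We have $\theta_0\in\mathcal H$ and $\log J=O(\log N)$. If $d=3$, then $u_{\theta_0}$ exists in $C([0,t_{\max}],H^2)$. Moreover, one of the following holds.

**(S)** *Sobolev data, global sensors.* The density $p$ is bounded away from zero. For some $\alpha>9d/2$ we have $\tau_k\lesssim\lambda_k^{-\alpha/2}$ and $f\in H^\alpha$. For some $a>d/(2\alpha-3d)$ we have $J\ge N^a$.

**(A)** *Analytic data, arbitrary sensors.* The density $p$ is arbitrary. For some $\sigma\ge\sigma_0(p)$ we have $\tau_k\lesssim e^{-\sigma\sqrt{\lambda_k}}$ and $e^{\sigma A^{1/2}}f\in L^2$. Furthermore $J/(\log N)^d\to\infty$.

The constant $\sigma_0(p)$ is defined in Lemma 4.2 and depends only on $p$. For instance, the squared exponential prior $\tau_k=e^{-c\lambda_k}$ with a trigonometric polynomial $f$ is admissible in (A) for every $p$. No smallness is required of $\theta_0$, $f$, $1/\nu$ or the initial spread.

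To describe the limit, write $u=u_{\theta_0}$. Let $S(t,t')$ be the propagator of
$$
\frac{dU}{dt}+\nu AU+B[u,U]+B[U,u]=0, \tag{1.5}
$$
and put $S(t)=S(t,0)$. Let $\mathbb Ih$ be the restriction of $S(\cdot)h$ to $[0,T]\times\Omega$. Let $\mathcal T$ be the closure in $L^2(\bar p)$ of $\{\mathbb Ih:h\text{ smooth}\}$, and choose smooth $h_k$ such that $(\mathbb Ih_k)$ is an orthonormal basis of $\mathcal T$. With i.i.d. standard normal $\zeta_k$, define
$$
\mu=\operatorname{Law}\Big(\sum_k\zeta_kS(\cdot)h_k\Big),\qquad 
\mathbb Z_N=\sum_k\mathbb W_N(\mathbb Ih_k)\,S(\cdot)h_k, \tag{1.6}
$$
where $\mathbb W_N(\psi)=N^{-1/2}\sum_i\varepsilon_i\cdot\psi(t_i,\omega_i)$. Both series converge in mean square in $\mathscr C$, by Proposition 2.1. We write $\mathscr W_1$ for the Wasserstein distance on $\mathscr C$.

**Theorem 1.2.** *Assume Condition 1.1. With probability tending to one no member blows up, and*
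$$
\mathscr W_1\Big(\frac1J\sum_{j=1}^J\delta_{\sqrt N(v_N^j-m_N)},\ \mu\Big)\to^P0 .
$$
*Moreover, in $\mathscr C$,*
$$
\sqrt N(m_N-u_{\theta_0})=\mathbb Z_N+o_P(1)\to^d\mu .
$$

When $t_{\min}\ge T$, the theorem involves only the filter and its forecast. Its first consequence is that the ensemble mean is locally asymptotically minimax.

**Corollary 1.3.** *Assume Condition 1.1. Let $l\ge0$ be bounded, continuous and nondecreasing, let $U\sim\mu$, and put $\theta_{N,h}=\theta_0+h/\sqrt N$. For every smooth $h$,*
$$
E_{\theta_{N,h}}\,l\big(\sqrt N\|m_N-u_{\theta_{N,h}}\|_{\mathscr C}\big)\to E\,l(\|U\|_{\mathscr C}).
$$
*For any sequence of estimators $\hat u_N$, with $I$ ranging over finite sets of smooth fields,*
$$
\sup_I\liminf_N\max_{h\in I}E_{\theta_{N,h}}\,l\big(\sqrt N\|\hat u_N-u_{\theta_{N,h}}\|_{\mathscr C}\big)\ge E\,l(\|U\|_{\mathscr C}).
$$

The second is that the ensemble spread is correctly calibrated.

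**Corollary 1.4.** *Assume Condition 1.1 and let $0<\beta<1$. Let $\hat r_N$ be the empirical $(1-\beta)$-quantile of the numbers $\|v_N^j-m_N\|_{\mathscr C}$. Then $\sqrt N\hat r_N$ converges in probability to a positive constant, and*
$$
P\big(\|u_{\theta_0}-m_N\|_{\mathscr C}\le\hat r_N\big)\to1-\beta .
$$

The third is that a single pass of the filter computes the posterior, up to an error of smaller order than the posterior spread.

**Corollary 1.5.** *Let $d=2$, $p\equiv1$ and $\alpha>12$, and let $\theta_0,f$ be smooth. Let $\hat\Pi_N$ be the posterior law of $u_\theta$ in $\mathscr C$ under the prior $N(0,N^{-1/(\alpha+1)}A^{-\alpha})$ of Konen and Nickl (2025). Run the filter with $\tau_k=\lambda_k^{-\alpha/2}$, $J\ge N^{1/9}$ and $\log J=O(\log N)$. Then*
$$
\sqrt N\,\mathscr W_1\Big(\frac1J\sum_j\delta_{v_N^j},\ \hat\Pi_N\Big)\to^P0 .
$$

Konen and Nickl ask whether linear smoothing of the data can attain their minimax constant. For the unforced equation it cannot even attain the rate.

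**Theorem 1.6.** *Let $d=2$, $f=0$, $p\equiv1$, $t>0$ and $r\ge2$. Let*
$$
\hat u_N=w_{N,0}+\sum_{i=1}^Nw_{N,i}Y_i,
$$
*where $w_{N,0}\in L^2(\Omega)^2$ and $w_{N,i}\in L^2(\Omega)^{2\times2}$ are arbitrary measurable functions of the design. Suppose that $\|\hat u_N-u_\theta(t)\|_{L^2}\to0$ in $P_\theta$-probability for all $\theta$ in a dense subset of some $H^r$-ball of initial conditions. Then, for every initial condition $\theta\in H^r$,*
$$
\sqrt N\,\|\hat u_N-u_\theta(t)\|_{L^2}\to\infty\quad\text{in }P_\theta\text{-probability}.
$$

The difficulty in Theorem 1.2 is that the filter starts with errors of order one, and has no inflation or model noise with which to forget them. The nonlinearity also pushes the errors out of the ensemble span, where the usual Lyapunov function given by the inverse covariance is infinite.

We split every error exactly into a part in the span and a remainder that the analysis step leaves unchanged. The coefficients of the first part obey a least squares recursion, which we control by a log-determinant argument in the spirit of Lai and Wei (1982). A continuity argument then bounds the spread at time $t$ by $(1+Nt)^{-1/2}$ times a small power of $N$. The accumulated quadratic terms are consequently $o(N^{-1/2})$.

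The information operator is never inverted. Its place is taken by observability of the final state, whose relevance to data assimilation was emphasised by Puel (2009).

The results concern a fixed time horizon and exact forecasts. We do not claim that the smoothness thresholds or the ensemble sizes are sharp. For local sensors we do not know whether the analyticity in (A) can be dropped.

### 1.3. Notation and preliminaries

Let $\dot H^r$ be the space of mean-zero, divergence-free fields with norm $\|v\|_r=\|A^{r/2}v\|_{L^2}$. For $\varsigma\ge0$ put $\|v\|_{r,\varsigma}=\|e^{\varsigma A^{1/2}}v\|_r$. We have $B[v,w]=P\nabla\cdot(v\otimes w)$, with $P$ the Leray projector. The algebra property of Sobolev spaces and the inequality $|k+k'|\le|k|+|k'|$ therefore give
$$
\|B[v,w]\|_{r-1,\varsigma}\le C_r\|v\|_{r,\varsigma}\|w\|_{r,\varsigma},\qquad r>d/2,\ \varsigma\ge0. \tag{1.7}
$$

For a path $v$ we write $H_iv=v(t_i,\omega_i)$, and we apply $H_i$ to matrices of paths column by column. Thus $|H_iv|\lesssim\|v(t_i)\|_r$ for $r>d/2$. The Hilbert–Schmidt norm of an operator into $\dot H^r$ is $\|\cdot\|_{\mathrm{HS},r}$. Implied constants never depend on $N$ or $J$, and $N$ is always taken large. Put
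$$
\ell=\log N,\qquad \kappa=\ell N^{-1/6},\qquad \phi(t)=(1+Nt)^{-1/2}.
$$
For $t\le t_{\max}$,
$$
\int_0^t(t-t')^{-1/2}\phi(t')^2\,dt'\lesssim \ell N^{-1/2}\phi(t). \tag{1.8}
$$
This is immediate if $Nt\le1$, and otherwise follows by splitting the integral at $t/2$.

We now fix $\gamma<1/6$, $s\in(d/2,2)$, a Hilbert space $\mathcal R$ and integers $K=K_N\to\infty$.

Under (S), choose $\gamma$ with $d/(2\alpha-3d)<\gamma<\min(a,1/6)$. Then choose $s$ so close to $d/2$ that
$$
\frac{s}{\alpha-s}\le\gamma,\qquad \gamma\Big(\frac{2(\alpha-s)}d-1\Big)>1+\gamma .
$$
Put $\mathcal R=\dot H^{\alpha-s}$ and $K=\lfloor N^\gamma/\ell^2\rfloor$.

Under (A), take $\gamma=1/7$, $s=7/4$ and $\|\cdot\|_{\mathcal R}=\|\cdot\|_{s,\sigma/2}$. Put $K=\lceil C_1\ell^d\rceil$ with $C_1$ large.

In both cases $\mathcal R\hookrightarrow\dot H^{s+2}$, $\sum_k\tau_k^2\|\varphi_k\|_{\mathcal R}^2<\infty$, and
$$
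K=o(J),\qquad K\ell=o(N^\gamma),\qquad \eta^2:=\sum_{k>K}\tau_k^2\lambda_k^s=o\big(N^{-1-\gamma}\ell^{-2}\big). \tag{1.9}
$$
Finally, for $h\in\mathcal R$ and $0\le t\le T$ define the quadratic forms
$$
\hat q_t(h)=\|h\|_{\mathcal R}^2+\sum_{t_i\le t}|H_i\mathbb Ih|^2,\qquad 
q_t(h)=E\hat q_t(h)=\|h\|^2_{\mathcal R}+\frac NT\int_0^t\|S(t')h\|^2_{L^2(p)}dt'.
$$

## 2. Functional Bernstein–von Mises theorem for the ensemble

Condition 1.1 is in force throughout this section. The required PDE estimates are Propositions 4.1 and 4.3, which are proved independently in Section 4.

### 2.1. The limit process

Let $\mathbb H=H^1([t_{\min},t_{\max}],\dot H^s)$. This separable Hilbert space embeds continuously into $\mathscr C$.

**Proposition 2.1.** *The map $\mathbb Ih\mapsto S(\cdot)h|_{[t_{\min},t_{\max}]}$, $h\in\dot H^s$, is well defined and extends to a Hilbert–Schmidt operator $\mathcal S:\mathcal T\to\mathbb H$. We have $\mu=N(0,\mathcal S\mathcal S^*)$ and $\mathbb Z_N\to^d\mu$ in $\mathbb H$.*

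*Proof.* By Proposition 4.3(b) at a time smaller than $t_{\min}$, followed by repeated use of (4.1),
$$
\|S(t_{\min})h\|_6\lesssim\|\mathbb Ih\|_{L^2(\bar p)}.
$$
The embedding $\dot H^6\hookrightarrow\dot H^{s+2}$ is Hilbert–Schmidt, since $4-s>d/2$. The operator $S(\cdot,t_{\min}):\dot H^{s+2}\to\mathbb H$ is bounded by Proposition 4.1. Composing these three maps gives the first claim.

The map $\mathbb W_N$ is an isometry from $\mathcal T$ into $L^2(P)$. Hence the series (1.6) converge in mean square in $\mathbb H$, and
$$
\langle\mathbb Z_N,\chi\rangle_{\mathbb H}=\mathbb W_N(\mathcal S^*\chi),\qquad\chi\in\mathbb H. \tag{2.1}
$$
Thus $\mathbb Z_N$ is a normalised sum of centred i.i.d. elements of $\mathbb H$ with trace-class covariance $\mathcal S\mathcal S^*$. The Hilbert space central limit theorem applies. ∎

### 2.2. Stability under the random design

**Lemma 2.2.** *With probability tending to one, for all $h\in\mathcal R$ and $t\in[0,t_{\max}]$,*
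$$
\sum_{i=1}^N\phi(t_i)^2\le\ell^2,\qquad |\hat q_T(h)-q_T(h)|\le N^{-1/6}q_T(h), \tag{2.2}
$$
$$
\|S(t)h\|_s^2\lesssim N^\gamma\phi(t)^2\Big(\|h\|_{\mathcal R}^2+\sum_{t_i<t}|H_i\mathbb Ih|^2\Big). \tag{2.3}
$$

*Proof.* The first sum in (2.2) has expectation $O(\ell)$, so Markov's inequality applies.

Fix $t\in(0,T]$ and define
$$
e_t=\sup_{q_t(h)\le1}|\hat q_t(h)-q_t(h)|,\qquad y(t')=\sup_{q_t(h)\le1}\|S(t')h\|_\infty .
$$
Let $(b_k)$ be a $q_t$-orthonormal basis of $\mathcal R$. Parseval's identity gives $\sum_k|\mathbb Ib_k(t',x)|^2\le d\,y(t')^2$. Bounding the operator norm by the Hilbert–Schmidt norm, we obtain
$$
Ee_t^2\le\sum_{k,k'}\operatorname{Var}\hat q_t(b_k,b_{k'})\le\frac{d^2N}T\int_0^ty(t')^4dt'.
$$

Proposition 4.3(a) gives $y(t')^2\lesssim(Nt')^{\gamma-1}$ for $t'\le t$. Put $\bar t=\min(t,N^{-1/2})$. For $t'\le\bar t$, the bound on the time derivative in Proposition 4.1 gives
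$$
y(t')\le y(\bar t)+C\bar t\lesssim(N\bar t)^{(\gamma-1)/2}.
$$
Integrating, we find $Ee_t^2\lesssim(N\bar t)^{2\gamma-1}$. In particular $Ee_T^2\lesssim N^{\gamma-1/2}=o(N^{-1/3})$, which proves (2.2).

Summed over the dyadic times $t=2^{-k}T\ge\ell/N$, $k\ge0$, these bounds give
$$
\sum_t Ee_t^2\lesssim\ell^{2\gamma-1}+\ell N^{\gamma-1/2}\to0 .
$$
So with probability tending to one, $q_t\le2\hat q_t$ at all these times.

If $t\le2\ell/N$, then $N^\gamma\phi(t)^2\ge1$ and (2.3) is immediate. Otherwise the largest such dyadic time $t'<t$ satisfies $t'\gtrsim t$, and
$$
\|S(t)h\|_s^2\lesssim\|S(t')h\|_s^2\lesssim(1+Nt')^{\gamma-1}\hat q_{t'}(h).
$$
This implies (2.3). ∎

### 2.3. The initial ensemble

Let $D=X_0(0):\mathbb R^J\to\mathcal R$, and define
$$
\tilde G_i=H_i\mathbb ID,\qquad\tilde M_n=I+\sum_{i\le n}\tilde G_i^*\tilde G_i .
$$
Let $g^j=(g_k^j)_{k\le K}\in\mathbb R^K$, with average $\bar g$, and put
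$$
\Xi=(J-1)^{-1/2}[g^1-\bar g,\dots,g^J-\bar g].
$$
The matrix $(J-1)\Xi\Xi^*$ is standard Wishart with $J-1$ degrees of freedom, and $K=o(J)$. Hence (Davidson and Szarek 2001)
$$
\|\Xi\Xi^*-I_K\|\to^P0. \tag{2.4}
$$
Also $E|\bar g|^2=K/J\to0$. With $\Xi^+=\Xi^*(\Xi\Xi^*)^{-1}$, set
$$
c_0^0=\Xi^+\big(\bar g-(\langle\theta_0,\varphi_k\rangle/\tau_k)_{k\le K}\big),\qquad c_0^j=\Xi^+(g^j-\bar g)\quad(j\ge1).
$$
Define $\rho_0^0,\dots,\rho_0^J$ by
$$
m_0(0)-\theta_0=Dc_0^0+\rho_0^0,\qquad v_0^j(0)-m_0(0)=Dc_0^j+\rho_0^j . \tag{2.5}
$$

**Lemma 2.3.** *Put $\delta=(N^{1+\gamma}\ell)^{-1/2}$. With probability tending to one,*
$$
\|D\|_{\mathbb R^J\to\mathcal R}\le C,\qquad\max_{0\le j\le J}|c_0^j|^2\le N^\gamma,\qquad\max_{0\le j\le J}\|\rho_0^j\|_s\le\delta,\qquad\log\det\tilde M_N\le N^\gamma .
$$
*Moreover $|c_0^0|=O_P(1)$. For each fixed $k$ there is a random $b\in\mathbb R^J$ with $|b|=O_P(1)$ and $\|Db-\varphi_k\|_s\to^P0$.*

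*Proof.* The squared Hilbert–Schmidt norm of $D$ into $\mathcal R$ is a sample variance, so the first bound follows from the law of large numbers. By (2.4) and $\theta_0\in\mathcal H$, we have $|c_0^0|=O_P(1)$. Gaussian concentration gives $\max_{j\ge1}|c_0^j|^2=O_P(K+\log J)=o_P(N^\gamma)$.

A subscript $>$ denotes projection onto the modes $k>K$. For $y\in\mathbb R^K$,
$$
D\,\Xi^+y=\sum_{k\le K}\tau_ky_k\varphi_k+D_>\Xi^+y,\qquad E\|D_>\|_{\mathrm{HS},s}^2=\eta^2 .
$$
Taking $y$ equal to $\tau_k^{-1}$ times the $k$th unit vector proves the last assertion.

The same identity shows that the $\rho_0^j$ contain only modes $k>K$. Hence
$$
\|\rho_0^j\|_s\le\|(\theta_0)_>\|_s+2\max_{j'}\|v_0^{j'}(0)_>\|_s+\|D_>c_0^j\|_s .
$$
The first term is at most $\eta\|\theta_0\|_{\mathcal H}$. For the last term, condition on $g^1,\dots,g^J$. Then $D_>c_0^j$ is distributed as $v_0^1(0)_>$ times a scalar of modulus at most $|c_0^j|/\sqrt{J-1}$. For $j\ge1$ this is at most one, because $\Xi^+\Xi$ is an orthogonal projection. For $j=0$ it is $o_P(1)$. Gaussian concentration and a union bound now give $\max_j\|\rho_0^j\|_s=O_P(\eta\sqrt\ell)$, which is $o_P(\delta)$ by (1.9).

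Finally, $b^*\tilde M_Nb\le|b|^2+CN\|Db\|_s^2$. For positive semidefinite matrices, $\log\det(I+M+M')\le\log\det(I+M)+\operatorname{tr}M'$. Separating low and high modes therefore gives, with probability tending to one,
$$
\log\det\tilde M_N\le K\log(1+CN)+CN\|D_>\|^2_{\mathrm{HS},s}=o_P(N^\gamma).\qquad∎
$$

### 2.4. An exact decomposition of the ensemble

The identities of this subsection hold for as long as the ensemble exists. Let $n(t)=\#\{i\ge1:t_i<t\}$, and define
$$
z^j(t)=v^j_{n(t)}(t)-u(t),\qquad Q^j=-B[z^j,z^j].
$$
Between measurements, $z^j$ solves (1.5) with source $Q^j$. Let $\bar Q$ and $\Gamma$ be the mean and the anomaly matrix of $Q^1,\dots,Q^J$. Put
$$
\mathcal K[\psi](t)=\int_0^tS(t,t')\psi(t')dt',\qquad \mathcal E(t)=\int_0^t(t-t')^{-1/2}\max_j\|z^j(t')\|_s^2\,dt' .
$$
With $\Phi_0=I$ and $\Phi_n=F_1\cdots F_n$, define
$$
\mathbf X=S(\cdot)D+\mathcal K\big[\Gamma\Phi_{n(\cdot)}^{-1}\big],\qquad G_i=H_i\mathbf X,\qquad R_n=\big(\mathbf X-S(\cdot)D\big)\Phi_n .
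$$

Let $L_n=W_n^*\big(I+(I+W_nW_n^*)^{1/2}\big)^{-1}$. Define coefficients $c_n^j$ and continuous remainders $\rho^j$ by
$$
c_n^0=F_n\big(c_{n-1}^0+W_n^*(\varepsilon_n-H_n\rho^0)\big),\qquad \rho^0=S(\cdot)\rho_0^0+\mathcal K\big[\bar Q-\Gamma c^0_{n(\cdot)}\big],
$$
and, for $j\ge1$,
$$
c_n^j=c_{n-1}^j-L_nH_n\rho^j,\qquad\rho^j=S(\cdot)\rho_0^j+\mathcal K\big[Q^j-\bar Q-\Gamma c^j_{n(\cdot)}\big].
$$
This is a valid recursion, since $\rho^j(t_n)$ involves only $c_0^j,\dots,c_{n-1}^j$.

**Lemma 2.4.** *On $[0,t_{n+1}]$ we have*
$$
X_n=\mathbf X\Phi_n=S(\cdot)D\Phi_n+R_n,\qquad m_n-u=X_nc_n^0+\rho^0,\qquad v_n^j-m_n=X_nc_n^j+\rho^j. \tag{2.6}
$$
*Furthermore,*
$$
\Phi_n^*\Big(I+\sum_{i\le n}G_i^*G_i\Big)\Phi_n=I,\qquad c_n^0=\Phi_n^*\Big(c_0^0+\sum_{i\le n}G_i^*(\varepsilon_i-H_i\rho^0)\Big). \tag{2.7}
$$
*With $\Lambda_n=1+\max_{k\le n,\,0\le j\le J}|c_k^j|$, for $t\le t_{n+1}$ and $0\le j\le J$,*
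$$
\|R_n(t)\|_{\mathrm{HS},s}\lesssim\mathcal E(t),\qquad\|\rho^j(t)\|_s\lesssim\|\rho_0^j\|_s+\Lambda_n\mathcal E(t). \tag{2.8}
$$

*Proof.* The identities (2.6) hold at time zero by (2.5). During a forecast, both sides of each identity solve (1.5) with the same source, namely $\Gamma$, $\bar Q$ and $Q^j-\bar Q$ respectively. It remains to check the analysis step. The first identity is preserved because $X_n=X_{n-1}F_n$.

For the mean, the innovation is $\varepsilon_n-W_nc^0_{n-1}-H_n\rho^0$. Since $I-F_n^2W_n^*W_n=F_n^2$, (1.4) gives
$$
m_n-u=X_{n-1}F_n^2\big(c^0_{n-1}+W_n^*(\varepsilon_n-H_n\rho^0)\big)+\rho^0=X_nc_n^0+\rho^0 .
$$

For the members, note that $F_n^{-1}=I+L_nW_n$, so that $X_{n-1}=X_n+X_nL_nW_n$. Reading this identity column by column, the anomaly $x=v^j_{n-1}-m_{n-1}$ is updated to $x-X_nL_nH_nx$. Substituting $x=X_{n-1}c^j_{n-1}+\rho^j$ gives $X_n(c^j_{n-1}-L_nH_n\rho^j)+\rho^j$, as required.

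Since $G_n\Phi_{n-1}=W_n$, both formulas in (2.7) follow by induction.

For $k\le n$, the matrix $\Phi_k^{-1}\Phi_n=F_{k+1}\cdots F_n$ is a contraction. By (1.7),
$$
\|\Gamma\|_{\mathrm{HS},s-1}\le\sqrt2\max_j\|Q^j\|_{s-1}\lesssim\max_j\|z^j\|_s^2 .
$$
The smoothing estimate in (4.1) now yields (2.8). ∎

### 2.5. Contraction of the ensemble

**Proposition 2.5.** *With probability tending to one, the ensemble exists on $[0,t_{\max}]$ and the following hold, with deterministic $o(1)$ terms.*

*(a) On $[0,t_{\max}]$, $\mathcal E\le N^{-1/6}\phi$ and $\max_j\|\rho^j\|_s\le o(1)\,\phi$.*

*(b) $\|\Phi_N^*\tilde M_N\Phi_N-I\|\lesssim\kappa$ and $\Lambda_N\lesssim\ell N^{\gamma/2}$.*

*(c) $\max_{j\ge1}|c_N^j-c_0^j|\le o(1)$ and $\big|c_N^0-\Phi_N^*\big(c_0^0+\sum_i\tilde G_i^*\varepsilon_i\big)\big|\le o(1)$.*

*Proof.* Condition on the design and the initial ensemble, and assume the high-probability bounds of Lemmas 2.2 and 2.3. The errors $\varepsilon_i$ remain i.i.d. standard normal.

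Call $t$ *admissible* if the ensemble exists on $[0,t]$ and $\mathcal E\le N^{-1/6}\phi$ there. Whether $t_n$ is admissible is determined by $\varepsilon_1,\dots,\varepsilon_{n-1}$. If it is, then $W_n$, $F_n$, $\Phi_n$ and $G_n$ are determined by these variables too.

*Step 1: comparison with the linearised model.* Let $t_n$ be admissible. By (2.2), $\sum_{i\le n}\mathcal E(t_i)^2\le\kappa^2$. For $i\le n$ we have $(G_i-\tilde G_i)\Phi_n=H_iR_n$, so (2.8) gives
$$
\sum_{i\le n}\|(G_i-\tilde G_i)\Phi_n\|_{\mathrm{HS}}^2+\sum_{i\le n}\|(G_i-\tilde G_i)\Phi_i\|_{\mathrm{HS}}^2\lesssim\kappa^2. \tag{2.9}
$$
By (2.7), the map
$$
b\mapsto(\Phi_nb,\,G_1\Phi_nb,\dots,G_n\Phi_nb) \tag{2.10}
$$
is an isometry. Replacing each $G_i$ by $\tilde G_i$ changes it by $O(\kappa)$ in operator norm. Therefore
$$
\|\Phi_n^*\tilde M_n\Phi_n-I\|\lesssim\kappa, \tag{2.11}
$$
and in particular $\Phi_n\Phi_n^*\preceq2\tilde M_n^{-1}$.

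The inequality $1-x\le-\log x$ gives
$$
\operatorname{tr}(\tilde G_i\tilde M_i^{-1}\tilde G_i^*)=\operatorname{tr}(I-\tilde M_i^{-1}\tilde M_{i-1})\le\log\det\tilde M_i-\log\det\tilde M_{i-1}.
$$
Since $W_iF_i=G_i\Phi_i$, we conclude from (2.9) that
$$
\sum_{i\le n}\|W_iF_i\|^2_{\mathrm{HS}}\le4\log\det\tilde M_N+C\kappa^2\le5N^\gamma. \tag{2.12}
$$

*Step 2: the noise.* Consider a recursion $\xi_0=0$, $\xi_n=F_n\xi_{n-1}+\Psi_n^*\varepsilon_n$, stopped at the last admissible $t_n$. Suppose that the $\Psi_n$ are predictable and that $\sum\|\Psi_n\|_{\mathrm{HS}}^2\le x$ over the admissible indices, for a constant $x$. Because $F_n$ is a contraction, the stopped process
$$
|\xi_n|^2+x-\sum_{i\le n}\|\Psi_i\|_{\mathrm{HS}}^2
$$
is a nonnegative supermartingale starting at $x$. Thus $\max_n|\xi_n|^2\le\ell^2x$ with probability at least $1-\ell^{-2}$.

Apply this with $\Psi_n=G_n\Phi_n$ and with $\Psi_n=(G_n-\tilde G_n)\Phi_n$, using (2.12) and (2.9). With probability tending to one, for all admissible $t_n$,
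$$
\Big|\Phi_n^*\sum_{i\le n}G_i^*\varepsilon_i\Big|\lesssim\ell N^{\gamma/2},\qquad\Big|\Phi_n^*\sum_{i\le n}(G_i-\tilde G_i)^*\varepsilon_i\Big|\lesssim\ell\kappa . \tag{2.13}
$$
We work on this event from now on.

*Step 3: the coefficients.* For admissible $t_n$, (2.8) gives
$$
\max_{0\le j\le J}\Big(\sum_{i\le n}|H_i\rho^j|^2\Big)^{1/2}\lesssim\sqrt N\delta+\kappa\Lambda_n .
$$
The adjoint of (2.10) is a contraction, so
$$
\Big|\Phi_n^*\sum_{i\le n}G_i^*H_i\rho^0\Big|\lesssim\sqrt N\delta+\kappa\Lambda_n. \tag{2.14}
$$
Comparing singular values shows that $\|L_i\|\le\|W_iF_i\|$. By (2.12) and the Cauchy–Schwarz inequality,
$$
\max_{j\ge1}|c_n^j-c_0^j|\lesssim N^{\gamma/2}\big(\sqrt N\delta+\kappa\Lambda_n\big)=\ell^{-1/2}+N^{\gamma/2}\kappa\Lambda_n . \tag{2.15}
$$
Combine (2.7) and (2.13)–(2.15) at all indices up to $n$. This gives $\Lambda_n\lesssim\ell N^{\gamma/2}+N^{\gamma/2}\kappa\Lambda_n$. Since $N^{\gamma/2}\kappa\to0$,
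$$
\Lambda_n\lesssim\ell N^{\gamma/2}. \tag{2.16}
$$
The right sides of (2.14) and (2.15) are therefore $O(\ell^{-1/2}+\ell^2N^{\gamma-1/6})=o(1)$.

*Step 4: every time is admissible.* Let $t$ be admissible and put $n=n(t)$. Apply (2.3) to $h=D\Phi_nb$. The bracket in (2.3) is at most $C\,b^*\Phi_n^*\tilde M_n\Phi_nb\lesssim|b|^2$, by (2.11). Together with (2.8), this gives
$$
\|X_n(t)b\|_s\lesssim N^{\gamma/2}\phi(t)|b| .
$$
By (2.8) and (2.16), and because $\phi\gtrsim N^{-1/2}$,
$$
\|\rho^j(t)\|_s\lesssim\big(\sqrt N\delta+\ell N^{\gamma/2-1/6}\big)\phi(t)=o(1)\,\phi(t).
$$
Now $z^j(t)=X_n(t)(c_n^0+c_n^j)+\rho^0(t)+\rho^j(t)$, so
$$
\max_j\|z^j(t)\|_s\lesssim\ell N^\gamma\phi(t). \tag{2.17}
$$
This also holds at all earlier times. Since $\gamma<1/6$, (1.8) yields
$$
\mathcal E(t)\le C\ell^3N^{2\gamma-1/2}\phi(t)\le\tfrac12N^{-1/6}\phi(t). \tag{2.18}
$$

The admissible times form an interval containing zero, and $\mathcal E$ is continuous. The interval is closed, because (2.17) excludes blow-up. It is open in $[0,t_{\max}]$, by (2.18) and local existence. Hence it equals $[0,t_{\max}]$, and (a)–(c) follow from the bounds above. ∎

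### 2.6. Proof of Theorem 1.2

We restrict to the high-probability events constructed so far. Write $\Phi=\Phi_N$, and define
$$
V=\sqrt N\,\mathbb ID:\mathbb R^J\to\mathcal T,\qquad\bar M=I+V^*V,\qquad\Upsilon=(I+VV^*)^{-1}.
$$
These three operators are independent of the data. They satisfy
$$
V\bar M^{-1}V^*=I-\Upsilon,\qquad V\bar M^{-2}V^*=\Upsilon(I-\Upsilon). \tag{2.19}
$$

*Step 1: removal of the remainders.* On $[t_{\min},t_{\max}]$ we have $\sqrt N\phi\lesssim1$. By (2.6), (2.8) and Proposition 2.5(a),
$$
\|\sqrt NX_N-\mathcal SV\Phi\|_{\mathbb R^J\to\mathscr C}\lesssim N^{-1/6}. \tag{2.20}
$$
Since $N^{-1/6}\Lambda_N\to0$, it follows that in $\mathscr C$, uniformly in $j$,
$$
\sqrt N(m_N-u)=\mathcal SV\Phi c_N^0+o_P(1),\qquad\sqrt N(v_N^j-m_N)=\mathcal SV\Phi c_N^j+o_P(1). \tag{2.21}
$$

Taking $h=Db$ in (2.2) gives $|b^*(\tilde M_N-\bar M)b|\lesssim N^{-1/6}\,b^*\bar Mb$. With Proposition 2.5(b), this yields $\|\Phi^*\bar M\Phi-I\|\lesssim\kappa$. The matrix $\bar M^{1/2}\Phi$ is square and $\|V\bar M^{-1/2}\|\le1$, so
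$$
\|\bar M^{1/2}\Phi\Phi^*\bar M^{1/2}-I\|\lesssim\kappa,\qquad\|V\Phi\|\le2. \tag{2.22}
$$

*Step 2: the ensemble exhausts $\mathcal T$.* For $\psi\in\mathcal T$,
$$
\|\Upsilon^{1/2}\psi\|^2=\min_b\big\{|b|^2+\|\psi-Vb\|^2\big\}.
$$
If $\psi=\mathbb I\varphi_k$, insert $N^{-1/2}$ times the vector from the last assertion of Lemma 2.3. This shows that $\|\Upsilon^{1/2}\psi\|\to^P0$. Such $\psi$ span a dense subspace and $\|\Upsilon\|\le1$, so the same holds for every $\psi\in\mathcal T$. Since $\mathcal S$ is Hilbert–Schmidt, dominated convergence gives
$$
\|\Upsilon^{1/2}\mathcal S^*\|_{\mathrm{HS}}\to^P0. \tag{2.23}
$$

*Step 3: the mean.* Let $\Sigma=\sum_i\tilde G_i^*\varepsilon_i$. By Proposition 2.5(b), (c) and (2.22),
$$
|\bar M^{-1/2}(c_0^0+\Sigma)|\lesssim|\Phi^*(c_0^0+\Sigma)|\lesssim\ell N^{\gamma/2}.
$$
As $\kappa\ell N^{\gamma/2}\to0$, (2.21) and (2.22) imply
$$
\sqrt N(m_N-u)=\mathcal SV\Phi\Phi^*(c_0^0+\Sigma)+o_P(1)=\mathcal SV\bar M^{-1}(c_0^0+\Sigma)+o_P(1).
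$$
By (2.19) and (2.23), $\|\mathcal SV\bar M^{-1}\|_{\mathrm{HS}}\to^P0$. Since $|c_0^0|=O_P(1)$, the term containing $c_0^0$ is negligible.

For the other term, note that $b\cdot\Sigma=\mathbb W_N(Vb)$. Hence
$$
\langle\mathcal SV\bar M^{-1}\Sigma,\chi\rangle_{\mathbb H}=\mathbb W_N\big((I-\Upsilon)\mathcal S^*\chi\big).
$$
Compare this with (2.1) and sum over an orthonormal basis of $\mathbb H$. Without restricting to any event, we obtain
$$
E\big[\|\mathcal SV\bar M^{-1}\Sigma-\mathbb Z_N\|_{\mathbb H}^2\,\big|\,D\big]=\|\Upsilon\mathcal S^*\|^2_{\mathrm{HS}}\to^P0 .
$$
Together with Proposition 2.1, this proves the assertion about $m_N$.

*Step 4: the ensemble covariance.* Let $\mathcal B=V\Phi\,\Xi^+:\mathbb R^K\to\mathcal T$. Its norm is at most $3$ with probability tending to one. By (2.21) and Proposition 2.5(c),
$$
\max_j\big\|\sqrt N(v_N^j-m_N)-\mathcal S\mathcal B(g^j-\bar g)\big\|_{\mathscr C}\to^P0. \tag{2.24}
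$$

Let $\chi$ be a continuous linear functional on $\mathscr C$, and identify its restriction to $\mathbb H$ with an element of $\mathbb H$. Compute the vector $\sqrt NX_N^*\chi\in\mathbb R^J$ once from (2.20) and once from (2.24). This gives
$$
\big|\Phi^*V^*\mathcal S^*\chi-\Xi^*\mathcal B^*\mathcal S^*\chi\big|\to^P0 .
$$
By (2.19), (2.22) and (2.23), the norm of the first vector tends to $\|\mathcal S^*\chi\|$. Hence, by (2.4),
$$
|\mathcal B^*\mathcal S^*\chi|\to^P\|\mathcal S^*\chi\|. \tag{2.25}
$$
The embedding $\mathbb H\hookrightarrow\mathscr C$ is injective, so such $\chi$ are dense in $\mathbb H$. Therefore (2.25) holds for all $\chi\in\mathbb H$.

*Step 5: the shape of the ensemble.* Let $\hat\mu_N=J^{-1}\sum_j\delta_{\mathcal S\mathcal Bg^j}$. By (2.24) and $|\bar g|\to^P0$, it suffices to prove that $\hat\mu_N\to\mu$ in probability, in the $1$-Wasserstein distance of $\mathbb H$.

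The operator $\mathcal B$ depends on the $g^j$, so we use a bound that is uniform over directions. Half-spaces of $\mathbb R^K$ have VC dimension $K+1$. The standard maximal inequality for VC classes (Giné and Nickl 2016, Chapter 3) gives
$$
\sup_{y\in\mathbb R^K,\,x\in\mathbb R}\Big|\frac1J\#\{j:y\cdot g^j\le x\}-P(|y|\zeta_1\le x)\Big|=O_P\big(\sqrt{K/J}\big)=o_P(1).
$$
Take $y=\mathcal B^*\mathcal S^*\chi$ and use (2.25). It follows that each one-dimensional marginal of $\hat\mu_N$ converges weakly, in probability, to that of $\mu$.

Let $\pi_k$ be the projection onto the first $k$ vectors of an orthonormal basis of $\mathbb H$. By (2.4), with probability tending to one,
$$
\int\|(I-\pi_k)x\|_{\mathbb H}^2\,d\hat\mu_N(x)\le C\|(I-\pi_k)\mathcal S\|_{\mathrm{HS}}^2\qquad\text{for all }k\ge0 .
$$
The probability measures obeying these bounds are tight and have bounded second moments. They therefore form a relatively compact set in the $1$-Wasserstein distance.

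Every subsequence has a further subsequence along which, almost surely, these bounds eventually hold and the marginals converge for a countable dense set of $\chi$. Along it, the only limit point of $\hat\mu_N$ is $\mu$. This completes the proof. ∎

### 2.7. Proofs of the corollaries

*Proof of Corollary 1.3.* By Proposition 4.1,
$$
u_{\theta_{N,h}}=u+N^{-1/2}S(\cdot)h+O(N^{-1})\quad\text{in }C([0,t_{\max}],\dot H^s).
$$
The log-likelihood ratio of $\theta_{N,h}$ to $\theta_0$ is therefore
$$
\mathbb W_N(\mathbb Ih)-\tfrac12\|\mathbb Ih\|_{L^2(\bar p)}^2+o_P(1).
$$
By (2.1), $E[\mathbb Z_N\mathbb W_N(\mathbb Ih)]=\mathcal S\mathbb Ih$. Theorem 1.2 and Le Cam's third lemma show that under $\theta_{N,h}$, the variable $\sqrt N(m_N-u)$ converges in law to $U+\mathcal S\mathbb Ih$. Hence $\sqrt N(m_N-u_{\theta_{N,h}})\to^d\mu$, which gives the first claim.

We have also shown that the experiments are locally asymptotically normal with tangent space $\mathcal T$. The parameter has the continuous derivative $\mathcal S:\mathcal T\to\mathscr C$, and the associated Gaussian law $\mu$ is tight. These are the hypotheses of the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5). For the subconvex loss $l(\|\cdot\|_{\mathscr C})$, its conclusion is the second claim. ∎

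*Proof of Corollary 1.4.* The lower-order terms in (1.5) are bounded from $\dot H^1$ to $L^2$, uniformly in time. By backward uniqueness for such equations (Bardos and Tartar 1973), $S(t_{\min})$ is injective. Hence $\mu\ne\delta_0$.

The support of $\mu$ is then a nontrivial linear space, so the distribution function of $\|U\|_{\mathscr C}$ is strictly increasing on $[0,\infty)$. It vanishes at zero, and it is log-concave and hence continuous on $(0,\infty)$. The first limit in Theorem 1.2 implies that $\sqrt N\hat r_N$ converges in probability to its $(1-\beta)$-quantile. The second limit and Slutsky's lemma give the coverage. ∎

*Proof of Corollary 1.5.* Condition 1.1(S) holds, since $1/(\alpha-3)<1/9$. Let $\tilde\theta_N$ be the posterior mean, and let $\mathcal I=\mathbb I^*\mathbb I$, with the adjoint taken for $L^2(\Omega)$ and $L^2(\bar p)$. We use the following results of Konen and Nickl (2025).

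1. *Their Theorem 1.1.* The posterior law of $\sqrt N(u_\theta-u_{\tilde\theta_N})$ converges in $\mathscr W_1$, in probability, to the law of $S(\cdot)\vartheta$ with $\vartheta\sim N(0,\mathcal I^{-1})$. The sequence $\sqrt N(u_{\tilde\theta_N}-u)$ has the same limit in law. This law is $\mu$, since $\sum_k\zeta_kh_k$ has covariance $\mathcal I^{-1}$.
2. *Their Sections 2.2 and 2.3.* The operator $\mathcal I:\dot H^r\to\dot H^{r+2}$ is a homeomorphism for integers $r\ge-1$. The sequence $\sqrt N(\tilde\theta_N-\theta_0)$ is tight in $\dot H^{-10}$, the map $S(\cdot):\dot H^{-10}\to\mathscr C$ is bounded, and $u_{\tilde\theta_N}-u=S(\cdot)(\tilde\theta_N-\theta_0)+o_P(N^{-1/2})$ in $\mathscr C$.
3. *Their Section 2.5.* For each basis function $\psi=\varphi_k$, we have $\sqrt N\langle\tilde\theta_N-\theta_0,\psi\rangle=\mathbb W_N(\mathbb I\mathcal I^{-1}\psi)+o_P(1)$.

By item 2 and approximation, item 3 extends to all $\psi\in\dot H^{10}$. Given $\chi\in\mathscr C^*$, write $\chi(S(\cdot)h)=\langle h,\psi\rangle$ with $\psi\in\dot H^{10}$. Then $\mathbb I\mathcal I^{-1}\psi=\mathcal S^*\chi$, because both lie in $\mathcal T$ and have the same inner product with every $\mathbb Ih$.

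Thus every continuous linear functional of the tight sequence $\sqrt N(u_{\tilde\theta_N}-u)-\mathbb Z_N$ tends to zero in probability. The sequence itself therefore does so too. By Theorem 1.2, $\sqrt N\|m_N-u_{\tilde\theta_N}\|_{\mathscr C}\to^P0$. The triangle inequality for $\mathscr W_1$, item 1 and Theorem 1.2 finish the proof. ∎

## 3. A lower bound for linear smoothers

A linear estimator with variance of order $1/N$ would express a Fourier coefficient of $u_\theta(t)$ as a fixed $L^2$-average of the trajectory. We show that quadratic interactions create too many decay rates in that coefficient for this to be possible.

*Proof of Theorem 1.6.* For $a\in\mathbb Z^2\setminus\{0\}$ let $e_a=\nabla^\perp e^{2\pi ia\cdot x}$ and $\nu_a=4\pi^2\nu|a|^2$. Put $k=(1,0)$, and let $\Psi(\theta)$ be the coefficient of $e_k$ in $u_\theta(t)$. The corresponding coefficient of $\hat u_N$ has the form
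$$
\hat\Psi_N=c_N+\sum_iw_i\cdot Y_i,
$$
with $c_N\in\mathbb C$ and $w_i\in\mathbb C^2$ depending only on the design. Let $\sigma_N^2=N\sum_i|w_i|^2$. Given the design, either the real or the imaginary part of $\sqrt N\hat\Psi_N$ is Gaussian with variance at least $\sigma_N^2/2$. It therefore suffices to prove that $\sigma_N\to\infty$ in probability.

*Step 1: an exact representation.* Suppose instead that $P(\sigma_N\le C)\ge c>0$ along a subsequence. On these events the noise term $\sum_iw_i\cdot\varepsilon_i$ tends to zero in probability. By consistency, so does the conditional bias, for each $\theta$ in a countable dense subset $\Theta_0$ of the ball.

The law of the design does not depend on $\theta$. A diagonal argument thus provides a subsequence of deterministic designs for which $\sigma_N\le C$, the empirical measures converge weakly to $\bar p$, and
$$
c_N+\sum_iw_i\cdot u_\theta(t_i,\omega_i)\to\Psi(\theta),\qquad\theta\in\Theta_0 .
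$$
The measures $\sum_iw_i\delta_{(t_i,\omega_i)}$ have total variation at most $C$. For continuous $\psi$, the Cauchy–Schwarz inequality gives
$$
\limsup_N\Big|\sum_iw_i\cdot\psi(t_i,\omega_i)\Big|\le C\|\psi\|_{L^2(\bar p)}.
$$
Any weak-$*$ limit point therefore has a square-integrable density $w$. Along the corresponding subsequence $c_N$ converges, to $c_\infty$ say, and
$$
\Psi(\theta)=c_\infty+\int_0^T\!\!\int_\Omega w\cdot u_\theta\,dx\,dt',\qquad\theta\in\Theta_0. \tag{3.1}
$$
Both sides are real analytic on $\dot H^r$, by Proposition 4.1 and global existence in dimension two. Hence (3.1) holds for all $\theta\in\dot H^r$.

*Step 2: expansion at zero.* Define
$$
F(z)=e^{-zt}-\int_0^Te^{-zt'}\bar w(t')\,dt',\qquad\bar w(t')=\int_\Omega w(t',x)\cdot e_k(x)\,dx .
$$
This function is bounded and holomorphic on $\operatorname{Re}z>0$.

Differentiate (3.1) at $\theta=0$, extending the derivatives complex-multilinearly. The first derivative of $u_\theta(t')$ in the direction $e_a$ is $e^{-\nu_at'}e_a$. Taking $a=k$ gives $F(\nu_k)=0$.

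Next let $a=(n,m)$ and $b=(1-n,-m)$ with $m\ne0$, so that $a+b=k$. Taking the curl shows that
$$
B[e_a,e_b]+B[e_b,e_a]=4\pi^2(a^\perp\cdot b)(|a|^2-|b|^2)\,e_k=-4\pi^2m(2n-1)\,e_k\ne0 .
$$
Moreover,
$$
\nu_a+\nu_b=2\pi^2\nu\big(1+(2n-1)^2+(2m)^2\big)>\nu_k .
$$
By Duhamel's formula, the second derivative of $u_\theta(t')$ in the directions $e_a,e_b$ is a nonzero constant multiple of $(e^{-(\nu_a+\nu_b)t'}-e^{-\nu_kt'})e_k$. Hence $F(\nu_a+\nu_b)=F(\nu_k)=0$.

*Step 3: a Müntz argument.* By Fermat's two-squares theorem, every prime $q\equiv1\pmod4$ has the form $(2n-1)^2+(2m)^2$ with $m\neq0$. So $F$ vanishes at $2\pi^2\nu(1+q)$ for all these primes. Their reciprocals have divergent sum, by Dirichlet's theorem. The zeros of $F$ thus violate the Blaschke condition, and $F\equiv0$.

By uniqueness of Laplace transforms, the point mass at $t$ equals the absolutely continuous measure $\bar w1_{[0,T]}dt'$. This is a contradiction. ∎

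## 4. Linear parabolic estimates

### 4.1. The propagator

We use (1.7) together with
$$
\|e^{-\nu tA}v\|_{r,\varsigma}\lesssim t^{-1/2}\|v\|_{r-1,\varsigma}.
$$
By Picard iteration, (1.1) is locally well posed in the norm $\|\cdot\|_{r,\varsigma}$, for $r>d/2$ and data with finite norm. The solution continues for as long as that norm stays bounded. For $d=2$, solutions in Sobolev spaces are global (Constantin and Foias 1988).

Higher Sobolev regularity persists, by the estimate $\|B[v,v]\|_{r-1}\lesssim\|v\|_\infty\|v\|_r$ and the singular Gronwall inequality (Henry 1981, Lemma 7.1.1). Consequently $u\in C([0,t_{\max}],\dot H^r)$ for $r\le\alpha$ under (S), and for all $r$ under (A).

**Proposition 4.1.** *Let $r>d/2$ and $f\in\dot H^r$, and suppose that $u=u_{\theta_0}\in C([0,t_{\max}],\dot H^r)$. For $0\le t'<t\le t_{\max}$,*
$$
\|S(t,t')h\|_r\lesssim\|h\|_r,\qquad\|S(t,t')h\|_r\lesssim(t-t')^{-1/2}\|h\|_{r-1}. \tag{4.1}
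$$
*The map $\theta\mapsto u_\theta$ from $\dot H^r$ to $C([0,t_{\max}],\dot H^r)$ is defined and real analytic near $\theta_0$, with derivative $S(\cdot)$ at $\theta_0$. Under Condition 1.1, we also have $\|\partial_tS(t,t')h\|_s\lesssim\|h\|_{s+2}$.*

*Proof.* By Duhamel's formula and (1.7), $U=S(\cdot,t')h$ satisfies
$$
\|U(t)\|_r\le\|e^{-\nu(t-t')A}h\|_r+C\int_{t'}^t(t-t'')^{-1/2}\|U(t'')\|_r\,dt'' .
$$
The singular Gronwall inequality gives both bounds in (4.1). The bound on the time derivative follows from (1.5) and the case $r=s+2$.

The mild form of (1.1) is a continuous polynomial equation in $(\theta,u)$. Its derivative in $u$ is the identity plus a Volterra operator with kernel of norm $O((t-t')^{-1/2})$. It is therefore invertible by a Neumann series, and the analytic implicit function theorem applies. ∎

### 4.2. Interpolation and smoothing

**Lemma 4.2.** *The constant $\sigma_0(p)$ can be chosen so that, under Condition 1.1,*
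$$
\|v\|_s\lesssim\|v\|_{L^2(p)}^{1-\gamma}\|v\|_{\mathcal R}^\gamma,\qquad v\in\mathcal R. \tag{4.2}
$$
*Moreover, there is $t_*\in(0,T]$ such that for $0\le t'<t\le t_*$,*
$$
\|S(t)h\|_{\mathcal R}\lesssim\|h\|_{\mathcal R},\qquad\|S(t,t')h\|_{\mathcal R}\le e^{C/(t-t')}\|h\|_s. \tag{4.3}
$$

*Proof.* Under (S), we have $\|v\|_{L^2}\lesssim\|v\|_{L^2(p)}$ and $s/(\alpha-s)\le\gamma$, so (4.2) follows from Sobolev interpolation. Finitely many applications of (4.1) give (4.3).

Assume (A). Choose a set $\mathcal O$ of positive measure on which $p$ is bounded away from zero. We use the Logvinenko–Sereda inequality on the torus (Egidi and Veselić 2020) in the following form. There is $c_{\mathcal O}>0$ such that, for all $m\ge0$, every trigonometric polynomial $v$ with frequencies $2\pi|k|\le m$ satisfies
$$
\|v\|_{L^2(\Omega)}\le e^{c_{\mathcal O}(1+m)}\|v\|_{L^2(\mathcal O)} .
$$

Split $v\in\mathcal R$ at frequency $m$. The high part has $\dot H^s$-norm at most $e^{-\sigma m/2}\|v\|_{\mathcal R}$. Applying the last display to the low part gives
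$$
\|v\|_s\lesssim e^{(c_{\mathcal O}+1)m}\big(\|v\|_{L^2(p)}+e^{-\sigma m/2}\|v\|_{\mathcal R}\big).
$$
Set $\sigma_0(p)=14(c_{\mathcal O}+1)$ and $x=e^{\sigma m/2}$. Since $\gamma=1/7$, we obtain
$$
\|v\|_s\lesssim x^\gamma\big(\|v\|_{L^2(p)}+x^{-1}\|v\|_{\mathcal R}\big),\qquad x\ge1 .
$$
As $\|v\|_{L^2(p)}\lesssim\|v\|_{\mathcal R}$, optimising over $x$ proves (4.2).

We have $\theta_0,f\in\mathcal R$, so local well-posedness gives $u\in C([0,t_*],\mathcal R)$ for some $t_*>0$. We now argue as in Foias and Temam (1989). Let $U$ solve (1.5), and let $\varsigma(t)\in[0,\sigma/2]$ be affine and nondecreasing. On Galerkin approximations, (1.7) yields
$$
\frac12\frac d{dt}\|U\|_{s,\varsigma}^2+\nu\|U\|_{s+1,\varsigma}^2\le(\dot\varsigma+C)\|U\|_{s,\varsigma}\|U\|_{s+1,\varsigma}.
$$
By Young's inequality, $\frac d{dt}\|U\|_{s,\varsigma}^2\lesssim(1+\dot\varsigma^2)\|U\|^2_{s,\varsigma}$. The choice $\varsigma\equiv\sigma/2$ gives the first bound in (4.3). Letting $\varsigma$ increase from $0$ at time $t'$ to $\sigma/2$ at time $t$ gives the second. ∎

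### 4.3. Observability estimates

**Proposition 4.3.** *Assume Condition 1.1.*

*(a) For $0\le t\le T$ and $h\in\mathcal R$, we have $\|S(t)h\|_s^2\lesssim(1+Nt)^{\gamma-1}q_t(h)$.*

*(b) For $0<t\le t_*$ and $h\in\dot H^s$, we have $\|S(t)h\|_s^2\le e^{C/t}\int_0^t\|S(t')h\|^2_{L^2(p)}dt'$.*

*Proof.* (a) If $Nt\le1$, this follows from (4.1). Otherwise put $\bar t=\min(t,t_*)$, so that $\bar t\gtrsim t$. Choose $t'\le\bar t$ with $\|S(t')h\|_{L^2(p)}^2\le Tq_t(h)/(N\bar t)$. By (4.1)–(4.3),
$$
\|S(t)h\|_s^2\lesssim\|S(t')h\|_s^2\lesssim\Big(\frac{q_t(h)}{Nt}\Big)^{1-\gamma}\|h\|_{\mathcal R}^{2\gamma}\le(Nt)^{\gamma-1}q_t(h).
$$

(b) We use a version of the iteration of Lebeau and Robbiano (1995), close to those in Miller (2010) and Apraiz et al. (2014). Let $O^2$ denote the integral in the statement, and put $y_k=\|S(2^{-k}t)h\|_s$.

Choose $t'\in[\frac342^{-k}t,\,2^{-k}t]$ with $\|S(t')h\|^2_{L^2(p)}\le2^{k+2}O^2/t$. Apply (4.2) at time $t'$, and (4.3) between the times $2^{-k-1}t$ and $t'$. This gives
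$$
y_k\le C\|S(t')h\|_s\le e^{C'2^k/t}\,O^{1-\gamma}y_{k+1}^\gamma .
$$
Since $2\gamma<1$, iteration yields
$$
y_0\le\exp\Big(\frac{C'}{(1-2\gamma)t}\Big)\,O^{1-\gamma^k}y_k^{\gamma^k}.
$$
The $y_k$ are bounded by (4.1). Letting $k\to\infty$ proves the claim. ∎

## References

Apraiz, J., Escauriaza, L., Wang, G. and Zhang, C. (2014). Observability inequalities and measurable sets. *J. Eur. Math. Soc.* 16.

Bardos, C. and Tartar, L. (1973). Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Ration. Mech. Anal.* 50.

Bishop, C. H., Etherton, B. J. and Majumdar, S. J. (2001). Adaptive sampling with the ensemble transform Kalman filter. Part I. *Mon. Weather Rev.* 129.

Biswas, A. and Branicki, M. (2024). A unified framework for the analysis of accuracy and stability of a class of approximate Gaussian filters for the Navier–Stokes equations. Preprint.

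Calvello, E., Monmarché, P., Stuart, A. M. and Vaes, U. (2024). Accuracy of the ensemble Kalman filter in the near-linear setting. Preprint.

Carrillo, J. A., Hoffmann, F., Stuart, A. M. and Vaes, U. (2024). The mean-field ensemble Kalman filter: near-Gaussian setting. *SIAM J. Numer. Anal.* 62.

Cheng, X., Sanz-Alonso, D. and Waniorek, N. (2026). Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.

Constantin, P. and Foias, C. (1988). *Navier–Stokes Equations.* University of Chicago Press.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I.*

de Wiljes, J., Reich, S. and Stannat, W. (2018). Long-time stability and accuracy of the ensemble Kalman–Bucy filter for fully observed processes and small measurement noise. *SIAM J. Appl. Dyn. Syst.* 17.

Egidi, M. and Veselić, I. (2020). Scale-free unique continuation estimates and Logvinenko–Sereda theorems on the torus. *Ann. Henri Poincaré* 21.

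Ernst, O. G., Sprungk, B. and Starkloff, H.-J. (2015). Analysis of the ensemble and polynomial chaos Kalman filters in Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 3.

Evensen, G. (1994). Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *J. Geophys. Res.* 99.

Evensen, G. and van Leeuwen, P. J. (2000). An ensemble Kalman smoother for nonlinear dynamics. *Mon. Weather Rev.* 128.

Foias, C. and Temam, R. (1989). Gevrey class regularity for the solutions of the Navier–Stokes equations. *J. Funct. Anal.* 87.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press.

Henry, D. (1981). *Geometric Theory of Semilinear Parabolic Equations.* Springer.

Hoffmann, F., Park, S. and Stuart, A. M. (2026). Large-time behavior and accuracy of the mean-field ensemble Kalman filter in the linear detectable setting. arXiv:2606.07729.

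Hunt, B. R., Kostelich, E. J. and Szunyogh, I. (2007). Efficient data assimilation for spatiotemporal chaos: a local ensemble transform Kalman filter. *Physica D* 230.

Kelly, D. T. B., Law, K. J. H. and Stuart, A. M. (2014). Well-posedness and accuracy of the ensemble Kalman filter in discrete and continuous time. *Nonlinearity* 27.

Konen, D. and Nickl, R. (2025). Data assimilation with the 2D Navier–Stokes equations: Optimal Gaussian asymptotics for the posterior measure. arXiv:2507.18279.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.

Le Gland, F., Monbet, V. and Tran, V.-D. (2011). Large sample asymptotics for the ensemble Kalman filter. In *The Oxford Handbook of Nonlinear Filtering.*

Lebeau, G. and Robbiano, L. (1995). Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20.

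Miller, L. (2010). A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups. *Discrete Contin. Dyn. Syst. Ser. B* 14.

Nickl, R. (2024). Bernstein–von Mises theorems for time evolution equations. arXiv:2407.14781.

Nickl, R. and Titi, E. S. (2024). On posterior consistency of data assimilation with Gaussian process priors: the 2D Navier–Stokes equations. *Ann. Statist.* 52.

Picard, J. (1991). Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.* 51.

Puel, J.-P. (2009). A nonstandard approach to a data assimilation problem and Tychonov regularization revisited. *SIAM J. Control Optim.* 48.

Sanz-Alonso, D. and Waniorek, N. (2024). Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems. arXiv:2412.14318.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
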